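# Approximation Thresholds for Non-Linear Fleet Charging with Dynamic Recharge Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Electric vehicles sharing a grid connection can be recharged by linear programming if their maximum charge rate is a concave function of the state of charge. Other charging power profiles can be fitted by concave ones, at a loss in accuracy. We prove that under a hard grid limit this loss is unavoidable for every polynomial-time algorithm, unless P = NP. We consider identical vehicles that repeatedly visit one station along fixed courses, with data encoded in unary. For continuous non-increasing profiles $f\le g$, the task is to find a schedule for $g$ whenever one exists for $f$. This is a linear program if the concave envelope of $f$ lies strictly below $g$, and it is NP-hard if the envelope exceeds $g$ anywhere.

Spare grid capacity overcomes this threshold. For an $L$-Lipschitz profile, a rate error of $\varepsilon\in(0,L]$ is attainable with $4+\ln(L/\varepsilon)$ times the grid limit, regardless of fleet size and horizon. For piecewise polynomial profiles with negative slope at full charge, we determine exactly when the factor can be kept bounded as $\varepsilon\to0$, assuming P ≠ NP. Under the same assumption, it cannot be kept bounded for any non-concave piecewise linear profile.

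**2012 ACM Subject Classification** Theory of computation → Approximation algorithms analysis; Mathematics of computing → Linear programming; Applied computing → Transportation

**Keywords and phrases** Electric Vehicle Scheduling, Non-linear Charging, Dynamic Recharge Rate, Concave Envelope, Hardness of Approximation

## 1 Introduction and Problem Overview

Once the courses of an electric bus fleet are fixed, the available grid power still has to be divided among the vehicles that are plugged in. This task is part of every *Electric Vehicle Scheduling Problem (EVSP)* with grid limits and dynamic recharge rates. The rate that a battery accepts is bounded by a function of its *state of charge* (*soc*), the charging power profile.

Löbel, Borndörfer and Weider [8] show that a concave profile has a convex charge increment domain. Charging can then be approximated arbitrarily well by linear inequalities without new integer variables, and [9] builds a complete EVSP model on this. For other profiles, such as staged currents or long tapers, [8] leaves a trade-off between accuracy and overestimation of the *soc*. We ask whether this loss is caused by the linearization or by the problem itself.

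Several approaches avoid concave fitting. [14] and [7] expand the scheduling network by energy states, and [10] interpolates the full-power charge curve. The closest setting to ours is that of [13], which treats *soc*-dependent power limits by linear programming in the concave case and by mixed-integer programming otherwise. On the complexity side, [4] classifies many charge scheduling problems whose rate limits do not depend on the *soc*. We know of no earlier approximation threshold for *soc*-dependent rates.

Our lower bounds start from a theorem of Guruswami and Lee [6] on hypergraph coloring. Placing a tractable model between a strict and a relaxed one is the sandwich method of promise constraint satisfaction [2], and [1] is the prototype of a sharp threshold in that area. Section 4 also borrows from [3, 12] the idea of representing colors by machines, which become rounds in our case.

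In this paper we show that under a hard grid limit, no efficient algorithm has a better worst-case accuracy than the best concave fit, unless P = NP (Theorem 7). We then give an algorithm that beats the fit on Lipschitz profiles at a logarithmic cost in grid capacity (Corollary 12). Finally, we identify features of a profile that make this cost unbounded as the accuracy increases (Theorem 15 and Corollary 16). The lower bounds use vehicles with many short recharge events, although their number is independent of the fleet size. We claim no lower bound for vehicles that recharge only once.

## 2 Recharging a Fleet

We use the battery model of [8], with fewer restrictions on the shape of the profile.

▶ **Definition 1.** *A* profile *is a continuous non-increasing function $f:[0,1]\to[0,\infty)$ that is positive on $[0,1)$. Its* concave envelope *$\hat f$ is the smallest concave function with $\hat f\ge f$.*

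An *instance* consists of $n$ vehicles and a sequence of time steps of length $\theta=1/M$, each with a grid limit $P\ge0$. Every vehicle has an initial *soc*, and in every step it is either plugged in or away. A step spent away has a non-negative consumption, which is deducted at its end. All data are multiples of $1/M$, and running times refer to their unary encoding. Profiles are fixed and are not part of the input.

▶ **Definition 2.** *Let $E(t)$ be the consumption of a vehicle up to time $t$. An $f$-*trajectory *of the vehicle is a function*

$$y(t)=y(0)+\int_0^t p(s)\,ds-E(t) \tag{1}$$

*with values in $[0,1]$ that starts at the initial* soc*. Its* rate *$p$ must satisfy $0\le p\le f(y)$ and vanish while the vehicle is away. An instance is $(f,\sigma)$-*feasible *if its vehicles have $f$-trajectories whose rates sum to at most $\sigma P$ at all times.*

▶ **Definition 3.** *Let $f\le g$ be profiles and let $\sigma\ge1$. The problem $\mathrm{Charge}(f,g,\sigma)$ is* easy *if a polynomial-time algorithm does one of the following on every instance:*

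(i) *it correctly reports that the instance is not $(f,1)$-feasible, or*

(ii) *it returns piecewise constant power caps, summing to at most $\sigma P$, such that every vehicle has a $g$-trajectory whose rate obeys its cap.*

*The problem is* hard *if it is NP-hard to distinguish $(f,1)$-feasible instances from instances that are not $(g,\sigma)$-feasible.*

No problem is both easy and hard unless P = NP. The definition covers both sides of the trade-off in [8]. If $f$ is the true profile, then $g$ specifies how much overestimation is tolerated. If $g$ is the true profile, then every returned schedule is executable, and $f$ specifies how much safety margin the algorithm may demand.

▶ **Observation 4.** *Let $z$ charge at the full rate $f(z)$ and let $y$ charge at a rate of at most $f(y)+\varepsilon$, both along the same course. Since $f$ is non-increasing, $\max(y-z,0)$ grows by at most $\varepsilon$ per unit of charging time. In particular, charging two batteries at full power never increases their distance.*

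The source of hardness is the following result.

▶ **Theorem 5** ([6, Theorem 1.1]). *For all integers $Q,k\ge2$ and every $\delta>0$, there is a $\delta'>0$ such that it is NP-hard to distinguish the following cases for a $Qk$-uniform hypergraph:*

(i) *some $k$-coloring of the vertices uses every color at least $Q-1$ times on every edge;*

(ii) *every set with at least a $\delta$ fraction of the vertices contains at least a $\delta'$ fraction of the edges.*

We need a version with bounded degrees, which we obtain by expander replacement in the manner of [11, 5].

▶ **Lemma 6.** *Let $k\ge2$, $K=k^2$ and $0<\delta<1$. There is an integer $D$ such that it is NP-hard to distinguish the following cases for a $K$-uniform hypergraph with $N$ vertices and maximum degree at most $D$.*

(Yes) *There is a $k$-coloring in which any $r$ colors together occupy at most $(r+1)k$ vertices of each edge, for every $r$.*

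(No) *Every set of at least $\delta N$ vertices contains an edge.*

**Proof.** Apply Theorem 5 with $Q=k$ and $\delta/4$. In case (i), any $r$ colors occupy at most $k^2-(k-r)(k-1)\le(r+1)k$ vertices of an edge.

Let the hypergraph have $N$ vertices and $m$ edges. By repeating all edges we may assume $m\ge N$. Put $B=\lceil 4Km/(\delta N)\rceil$, so that $NB\le5Km/\delta$. At most $\delta N/4$ vertices have degree above $B$. Call them heavy and delete all edges that meet them.

Let $\gamma=\delta\delta'/(10K)$. Take a $d$-regular multigraph on $[B]=\{1,\dots,B\}$ with an edge between any two sets of at least $\gamma B$ vertices, where $d$ depends only on $\gamma$. By the expander mixing lemma, a constant power of an explicit expander with loops will do (cf. [5]).

Give the edges $C$ at each vertex $v$ distinct numbers $j(v,C)\in[B]$. Replace $v$ by $B$ copies $(v,j)$. Replace $C$ by all sets $\{(v,j_v):v\in C\}$ in which each $j_v$ is adjacent to $j(v,C)$. The new degrees are at most $D=d^K$, and colorings carry over to the copies.

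In case (ii), let $S$ be a set of at least $\delta NB$ copies. At least $\delta N/2$ vertices have $\delta B/2\ge\gamma B$ or more copies in $S$. At least $\delta N/4$ of these are not heavy, and so they span at least $\delta'm$ undeleted edges. At each such vertex, fewer than $\gamma B$ numbers lack a neighbor among its copies in $S$. This affects at most $\gamma NB\le\delta'm/2$ edges. Each remaining spanned edge has a replacement inside $S$. ◀

Taking disjoint copies preserves both cases, so we may assume that $N$ exceeds any given constant.

## 3 Recharge Scheduling with a Hard Grid Limit

▶ **Theorem 7.** *Let $f\le g$ be profiles.*

(i) *If $\hat f<g$ on $[0,1]$, then $\mathrm{Charge}(f,g,1)$ is easy.*

(ii) *If $\hat f(y^*)>g(y^*)$ for some $y^*$, then $\mathrm{Charge}(f,g,\sigma)$ is hard for some $\sigma>1$, and hence for $\sigma=1$. This holds with a constant grid limit, a constant step length and a bounded number of recharge events per vehicle, all depending only on $f$ and $g$.*

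Part (i) is essentially the linearization of [8]. Part (ii) says that its hypothesis cannot be relaxed beyond $\hat f\le g$, however large $g$ is elsewhere. If $\hat f\le g$ with equality somewhere, then (i) applies to $g+\varepsilon$ for every $\varepsilon>0$.

**Proof.** (i) Choose $\varepsilon>0$ and a rational concave piecewise linear function $h$ with $f+\varepsilon\le h\le g$. Subdivide the steps by a constant factor, so that $f$ varies by at most $\varepsilon$ on intervals of length $\theta f(0)$.

Introduce charge increments $\varphi_{it}$, which vanish while vehicle $i$ is away, and the resulting charge states $y_{it}\in[0,1]$ at the end of step $t$. Impose

$$0\le\varphi_{it}\le\theta h(y_{it}),\qquad \sum_i\varphi_{it}\le\theta P_t. \tag{2}$$

This is a linear program. The increments of an $(f,1)$-feasible schedule satisfy it, because $\varphi_{it}\le\theta f(y_{i,t-1})\le\theta(f(y_{it})+\varepsilon)$ in every plugged step. Conversely, for any solution the constant rates $\varphi_{it}/\theta$ define $g$-trajectories, since $g$ is non-increasing.

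(ii) The idea is to supply exactly as much energy as the fleet needs. An opening phase forces a constant fraction of the vehicles above $y^*$. Energy is then lost whenever only such vehicles are at the station.

*Constants.* Some chord of $f$ passes above the point $(y^*,g(y^*))$. By continuity, there are rationals $0\le u<y^*<v<1$ with

$$(1-\alpha)f(u)+\alpha f(v)>g(y^*),\qquad\text{where }\alpha=\frac{y^*-u}{v-u}.$$

For a large integer $k$, put $r=\lfloor\alpha k\rfloor+1$, $\beta=r/k$ and $\beta'=(r+1)/k$. Then $\alpha<\beta<\beta'<1$, and there are rationals $\eta,\rho>0$ with

$$g(y^*)<\rho\le(1-\beta')f(u+\eta)+\beta'f(v+\eta),\qquad w:=v+2\eta<1. \tag{3}$$

Apply Lemma 6 with $\delta=(\beta-\alpha)(v-u)/3$, and fix a rational $\tau>0$ with $D\tau f(0)\le\eta$.

*Instance.* Given a hypergraph with $N$ vertices and $m$ edges, create one vehicle per vertex with initial *soc* $u$. The grid limit is $P=K\rho$. There are three phases.

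1. In the *opening*, all vehicles are plugged in for a time $t_1$ with $Pt_1=\beta N(v-u)$.
2. For each edge in turn there is a *meeting* of length $\tau$, in which exactly the vehicles of that edge are plugged in.
3. In the *closing*, all vehicles are plugged in for the time $t_3$ defined by $P(t_1+m\tau+t_3)=N(w-u)$.

Afterwards every vehicle makes a trip that consumes $w$. There is no other consumption.

Since $Km\le ND$ and $\rho\le f(0)$, we have $Pm\tau\le N\eta$ and therefore $Pt_3\ge N\eta$. All durations are integer combinations of fixed rationals. Thus $M$ is a constant and there are $O(N)$ steps.

*Yes case.* Let $H$ be the union of the $r$ largest color classes, so that $|H|\ge\beta N$. During the opening, split $P$ equally among $H$. These vehicles stay at or below $v$, and their rate is at most $P/(\beta N)\le f(v)$ for large $N$.

No vehicle can gain more than $D\tau f(0)\le\eta$ in its meetings. Throughout the second phase, the vehicles in $H$ therefore accept the rate $f(v+\eta)$, and the others accept $f(u+\eta)$. At most $\beta'K$ vehicles of any meeting belong to $H$. By (3), every meeting can draw exactly $P$.

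The remaining demands lie in $[\eta,1]$ and sum to $Pt_3$. Serve them at constant rates during the closing. These rates are at most $1/t_3\le P/(N\eta)\le f(w)$ for large $N$. Hence the instance is $(f,1)$-feasible.

*No case.* Fix $s$ with $0<s<\delta\min\{1,\tau(\rho-g(y^*))\}$, and suppose that the instance is $(g,1+s)$-feasible. The three phases offer the energy $(1+s)N(w-u)$, and the vehicles need $N(w-u)$. So at most $sN$ remains unused.

In particular, the average *soc* after the opening is at least

$$u+\beta(v-u)-s\ge y^*+2\delta .$$

As no *soc* exceeds $1$, at least $2\delta N$ vehicles are at or above $y^*$. They remain there during all meetings. By removing edges greedily from this set, we find at least $\delta N/K$ disjoint edges inside it.

Each of the corresponding meetings draws a power of at most $Kg(y^*)$. Together they leave at least $\delta N\tau(\rho-g(y^*))>sN$ unused, a contradiction. ◀

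The No case uses the grid limit only through the energy drawn in whole time steps. The lower bound therefore also holds if the limit is imposed on charge increments per step, as in [8]. The same will be true of Theorem 15.

▶ **Corollary 8.** *Let $\varepsilon^*=\max(\hat f-f)$. Then $\mathrm{Charge}(f,f+\varepsilon,1)$ is easy for $\varepsilon>\varepsilon^*$ and hard for $0\le\varepsilon<\varepsilon^*$.*

For example, let a constant rate $f_{CC}$ be followed from $y_V$ onwards by the taper $f_{CC}\,((1-y)/(1-y_V))^2$. The envelope replaces the taper by its chord, so $\varepsilon^*=f_{CC}/4$. Moreover, $\hat f/f$ is unbounded, so $\mathrm{Charge}(f,cf,1)$ is hard for every constant $c\ge1$.

## 4 Recharge Scheduling with Spare Grid Capacity

To get below the concave envelope efficiently, we must accept some $\sigma>1$. A weaker form of concavity measures how much suffices.

▶ **Definition 9.** *For $\kappa>0$, a profile $h$ is $\kappa$-*concave *if $h(y)$ is a concave function of $e^{-\kappa y}$. Let $\sigma_\kappa=e^\kappa$ for $\kappa\le1$, and $\sigma_\kappa=1+e+\ln\kappa$ for $\kappa>1$.*

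For piecewise smooth $h$, the condition says that $e^{\kappa y}h'(y)$ is non-increasing. In general, the concave function in Definition 9 is non-decreasing. A supporting line thus gives, for every $z\in[0,1)$, a number $c\ge0$ with

$$e^{\kappa(y-z)}\big(h(y)-h(z)\big)\le-c\,\big(e^{\kappa(y-z)}-1\big)\qquad\text{for all }y\in[0,1]. \tag{4}$$

For a concave profile, the average of several trajectories is a trajectory. The next lemma replaces this fact. Its factor does not depend on the length of the course or on the number of recharge events.

▶ **Lemma 10.** *Let $h$ be $\kappa$-concave, and let $\bar p$ be the average rate of finitely many $h$-trajectories of one vehicle. Then the vehicle has an $h$-trajectory with rate at most $\sigma_\kappa\bar p$.*

**Proof.** The pointwise minimum and maximum of two $h$-trajectories are $h$-trajectories with the same sum. We may therefore sort the trajectories pointwise. Index them by quantiles $\omega\in(0,1)$, so that $y_\omega$ is non-decreasing in $\omega$ and the rates satisfy $\int_0^1p_\omega\,d\omega=\bar p$.

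Write $\sigma=\sigma_\kappa$. Let $z$ follow (1) with the greedy rate $q=\min\{\sigma\bar p,h(z)\}$, pausing while $z=1$. Suppose that $z$ first becomes negative at a time $t^*$, necessarily through a deduction.

Consumption cancels in $X_\omega=y_\omega-z$. So $X_\omega$ is absolutely continuous, $X_\omega(0)=0$, and $X_\omega\le1$ on $[0,t^*]$. Let $U$ be the set of times before $t^*$ with $q=\sigma\bar p$. At all other times before $t^*$, either $z=1$ or $q=h(z)$. As $h$ is non-increasing,

$$X_\omega>0\ \text{ implies }\ X_\omega'\le0\qquad\text{almost everywhere outside }U. \tag{5}$$

*Few trajectories are far ahead of $z$.* We claim that for $t_1\le t^*$ and $0<\eta\le1$,

$$\big|\{\omega:X_\omega(t_1)>\eta\}\big|\le\frac{1+\ln(1/\eta)}{\sigma}. \tag{6}$$

Let $R(t)$ and $A_\omega(t)$ be the integrals of $q$ and $p_\omega$ over $U\cap[t,t_1]$. Define the non-increasing weight $w(r)=\max\{1,1/(r+\eta)\}$ for $0\le r\le2-\eta$, and $w(r)=0$ beyond. Put

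$$W_\omega=\int_{U\cap[0,t_1]}w(R(t))\,p_\omega(t)\,dt.$$

Since $\bar p=q/\sigma$ on $U$, substituting $r=R(t)$ yields

$$\int_0^1W_\omega\,d\omega\le\frac1\sigma\int_0^{2-\eta}w(r)\,dr=\frac{1+\ln(1/\eta)}{\sigma}.$$

Now let $X_\omega(t_1)>\eta$, and let $t_0$ be the last zero of $X_\omega$ before $t_1$. By (5),

$$A_\omega(t)\ge R(t)+\eta-X_\omega(t)\qquad\text{for }t\in[t_0,t_1].$$

If $R(t_0)\le2-\eta$, then $W_\omega\ge w(R(t_0))A_\omega(t_0)\ge1$. Otherwise, choose $t\in[t_0,t_1]$ with $R(t)=2-\eta$ to get $W_\omega\ge A_\omega(t)\ge1$. Markov's inequality proves (6).

*The lowest trajectories cannot all get ahead of $z$.* Put $\pi=1$ if $\kappa\le1$, and $\pi=e/\sigma$ otherwise. Then

$$e^{\kappa X_\omega(t)}\le\sigma\pi\qquad\text{for all }\omega<\pi\text{ and }t\le t^*. \tag{7}$$

For $\kappa\le1$, this follows from $X_\omega\le1$. For $\kappa>1$, apply (6) with $\eta=1/\kappa$. Its right-hand side equals $1-\pi$, so the sorting gives $X_\omega\le1/\kappa$ for $\omega<\pi$.

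Consider the potential

$$\Psi=\int_0^\pi\big(e^{\kappa X_\omega}-1\big)\,d\omega,\qquad\text{for which}\qquad\Psi'=\kappa\int_0^\pi e^{\kappa X_\omega}(p_\omega-q)\,d\omega.$$

Suppose that $\Psi>0$, which implies $z<1$. On $U$, (7) gives

$$\Psi'\le\kappa\big(\sigma\pi\bar p-\sigma\bar p\,(\Psi+\pi)\big)\le0.$$

Outside $U$ we have $p_\omega-q\le h(y_\omega)-h(z)$, so (4) gives $\Psi'\le-\kappa c\Psi\le0$.

As $\Psi(0)=0$, it follows that $\Psi(t^*)\le0$. But then $z(t^*)\ge y_\omega(t^*)\ge0$ for some $\omega$, a contradiction. ◀

This turns the linear relaxation of the energy state expansion [14, 7] into an approximation algorithm. Every vehicle is simply offered a fixed multiple of its fractional power draw.

▶ **Theorem 11.** *If a $\kappa$-concave profile $h$ satisfies $f\le h<g$ on $[0,1]$, then $\mathrm{Charge}(f,g,\sigma)$ is easy for every $\sigma>\sigma_\kappa$.*

**Proof.** Choose rationals $\varepsilon\in(0,1)$ and $\sigma'\ge\sigma_\kappa$ with $h+\varepsilon\le g$ and $(1+\varepsilon)\sigma'\le\sigma$. Fix a rational piecewise linear function $\ell$ with $h+\varepsilon/2\le\ell\le h+\varepsilon$. Subdivide the steps so that $h$ varies by at most $\varepsilon/4$ on intervals of length $\theta(h(0)+1)$. Discretize the *soc* with a mesh $\gamma\le\varepsilon\theta/(4nM)$ that divides $1/M$ and has a polynomially bounded inverse.

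Build a layered network on these states for each vehicle. A plugged step has an arc from $y$ to $y'$ whenever $0\le y'-y\le\theta\ell(y')$. A step spent away deducts its consumption, provided the result is non-negative. With constant rates, every path from the initial state to the last layer is an $(h+\varepsilon)$-trajectory.

Consider the linear program that asks for one unit flow per vehicle, such that the flow-weighted increments in each step sum to at most $(1+\varepsilon)\theta P$.

Given an $(f,1)$-feasible schedule, round its charge states at the ends of all steps down to the mesh. An increment grows by at most $\gamma$. If $y'$ is its rounded endpoint, it is thus at most $\theta(h(y')+\varepsilon/4)+\gamma\le\theta\ell(y')$. The total rate grows by at most $n\gamma/\theta\le\varepsilon P$ if $P>0$, and it stays zero if $P=0$. Hence an infeasible program certifies that the instance is not $(f,1)$-feasible.

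Otherwise, take a rational solution. The flow of vehicle $i$ is an average of finitely many paths, and their average rate $\bar p_i$ can be read off the flow. Return the caps $\sigma'\bar p_i$. They sum to at most $\sigma P$, and they suffice by Lemma 10, since $h+\varepsilon$ is $\kappa$-concave. ◀

▶ **Corollary 12.** *If $f$ is $L$-Lipschitz and $0<\varepsilon\le L$, then $\mathrm{Charge}(f,f+\varepsilon,4+\ln(L/\varepsilon))$ is easy.*

**Proof.** Let $\kappa=L/\varepsilon$ and

$$h(y)=\min_{z\in[0,1]}\Big(f(z)+\frac\varepsilon2e^{\kappa(z-y)}\Big).$$

As a minimum of increasing affine functions of $e^{-\kappa y}$, this is a $\kappa$-concave profile. The choice $z=y$ shows $h\le f+\varepsilon/2$. We also have $h\ge f$, using monotonicity for $z\le y$ and $\frac\varepsilon2e^{\kappa(z-y)}\ge L(z-y)$ for $z>y$. Finally, $\sigma_\kappa<4+\ln\kappa$. ◀

This factor grows as $\varepsilon\to0$. Two local features of a profile make unbounded growth necessary.

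▶ **Definition 13.** *A point $y_0\in(0,1)$ is a* ledge *of $f$ if it is*

(i) *a* corner*: the one-sided derivatives exist, are finite and satisfy $f'_-(y_0)<f'_+(y_0)$, or*

(ii) *a* landing*: $f'_-(y_0)=0$, and $f(y)>f(y_0)$ for all $y<y_0$.*

A *routine* is a finite sequence of recharge events and trips with rational durations and consumptions. We write $G(y)$ for the final *soc* if a routine $G$ is started at $y$ and all charging is at full power. Near a ledge, a routine can almost erase an incomplete recharge while keeping a complete one distinguishable.

▶ **Lemma 14.** *Let $y_0$ be a ledge, let $r>0$ be sufficiently small, and put $J=(y_0-r,y_0+r)$. For all $\mu>0$ and all $a<b<c$ in $J$ with $c-a<r$, there is a routine $G$ that keeps these three states in $J$ and satisfies*

$$G(a)<G(b)<G(c)<G(a)+r,\qquad G(b)-G(a)<\mu\,\big(G(c)-G(a)\big). \tag{8}$$

**Proof.** We take $r$ so small that the closure of $J$ lies in $(0,1)$. There $f$ is positive, so trips and full-power charging preserve the strict order. By Observation 4, they do not increase distances.

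First move $b$ (at a corner) or $c$ (at a landing) to $y_0$, by one trip or one recharge event. All three states stay in $J$. Then let them evolve by

$$y'=f(y)-f(y_0). \tag{9}$$

As $f$ is non-increasing, solutions of (9) are unique forward in time, and their distance to $y_0$ does not increase. We claim that $(b-a)/(c-a)\to0$ along this flow.

At a corner, there are $s_1>s_2>0$ such that, for small $r$ and $0\le x\le r$,

$$f(y_0-x)-f(y_0)\ge s_1x,\qquad f(y_0)-f(y_0+x)\le s_2x.$$

Here $b$ stays at $y_0$. So $b-a$ decays at least as fast as $e^{-s_1t}$, and $c-b$ at most as fast as $e^{-s_2t}$.

At a landing, $c$ stays at $y_0$. The distances $A=y_0-a$ and $B=y_0-b$ both solve $x'=-\psi(x)$, where $\psi(x)=f(y_0-x)-f(y_0)$ is positive for $x>0$ and $\psi(x)=o(x)$. Hence $A$ stays positive and tends to zero, and $B(t)=A(t+t_0)$ for a fixed $t_0$. Since $(\ln A)'\to0$, we get $B/A\to1$. This proves the claim.

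Fix a time $t$ at which the ratio is below $\mu$. Replace the flow by $j$ repetitions of a recharge event of length $t/j$ and a trip consuming $f(y_0)t/j$. As functions of charging time, the resulting states satisfy the integral form of (9) up to $O(1/j)$. By the Arzelà–Ascoli theorem and uniqueness, they converge uniformly to its solutions as $j\to\infty$.

All required inequalities are strict. They therefore hold for large $j$ and survive a small perturbation to rational data. ◀

▶ **Theorem 15.** *If $f$ has a ledge, then for every $\sigma\ge1$ there is an $\varepsilon>0$ such that $\mathrm{Charge}(f,f+\varepsilon,\sigma)$ is hard, even with a constant grid limit. In particular, the smallest feasible grid limit is NP-hard to approximate within any constant factor.*

**Proof.** The instance has $k$ rounds. Lemma 14 will force every vehicle to charge at almost full power throughout one of them, and this choice colors the hypergraph.

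*Constants.* Fix an integer $k>4\sigma$, apply Lemma 6 with $\delta=1/k$, and put $\mu=1/(8D)$. Choose $J$ as in Lemma 14, so small that some rational $\lambda>0$ satisfies

$$\lambda\le f<\Lambda:=(1+\mu)\lambda$$

on its closure. Call a triple $a<b<c$ in $J$ *ready* if $c-a<r$ and $b-a<\mu(c-a)$.

Start with a rational ready triple $(a_1,b_1,c_1)$. For $j=1,\dots,k$, let $w_j=c_j-a_j$ and $b_j'=c_j-\mu w_j$. Let $G_j$ be the routine of Lemma 14 for $(a_j,b_j',c_j)$. Put $a_{j+1}=G_j(a_j)$ and $c_{j+1}=G_j(c_j)$, and choose $b_{j+1}>G_j(b_j')$ such that $(a_{j+1},b_{j+1},c_{j+1})$ is still ready. Choose a rational $\tau_j$ with

$$w_j\le D\lambda\tau_j\le(1+\mu)w_j.$$

Finally, let $\varepsilon>0$ be so small that $f+\varepsilon\le\Lambda$ on $J$, and that for each $j$, $\varepsilon$ times the charging time of $G_j$ is at most $b_{j+1}-G_j(b_j')$. None of these constants depends on the hypergraph.

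*Instance.* There is one vehicle per vertex, with initial *soc* $a_1$. The grid limit is $P=2k\lambda$.

Round $j$ begins with one slot of length $\tau_j$ per edge, in which exactly the vehicles of that edge are plugged in. Slots of the same length for single vehicles follow, until every vehicle has had exactly $D$ slots. Then the vehicles perform $G_j$ one after another.

After round $k$, every vehicle makes a trip whose consumption is a fixed rational in $(b_{k+1},c_{k+1})$. There is no consumption outside this trip and the routines.

*Yes case.* A vehicle of color $j$ charges at the rate $w_j/(D\tau_j)\le\lambda$ in its slots of round $j$. It does not charge in its other slots, and it uses full power in all routines. It thus starts round $i$ at $a_i$ if $i\le j$ and at $c_i$ if $i>j$, and it has *soc* $c_{k+1}$ before the last trip.

At most $2k$ vehicles charge in any slot, and a routine draws less than $\Lambda\le P$. So the instance is $(f,1)$-feasible.

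*No case.* Consider any $(f+\varepsilon)$-trajectories. Every vehicle starts below $b_1$ and must finish round $k$ above $b_{k+1}$. Hence it has a round $j$ that it enters with *soc* at most $b_j$ and leaves with *soc* above $b_{j+1}$.

By Observation 4 and the choice of $\varepsilon$, the vehicle begins $G_j$ above $b_j'$. In its $D$ slots it therefore crosses the interval $[b_j,b_j']$, whose length is at least

$$(1-2\mu)w_j\ge\frac{1-2\mu}{(1+\mu)^2}\,D\Lambda\tau_j\ge(1-4\mu)D\Lambda\tau_j=\Big(D-\frac12\Big)\Lambda\tau_j. \tag{10}$$

One slot covers at most $\Lambda\tau_j$ of this interval. So the vehicle draws at least $\Lambda\tau_j/2$ in *each* of its slots of round $j$.

At least $N/k$ vehicles share the same round $j$, and they contain an edge. The slot of this edge draws an average power of at least $k^2\lambda/2>\sigma P$. Thus the instance is not $(f+\varepsilon,\sigma)$-feasible. ◀

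Let $\sigma(f)$ be the infimum of all $\sigma\ge1$ such that $\mathrm{Charge}(f,f+\varepsilon,\sigma)$ is easy for every $\varepsilon>0$, with $\inf\emptyset=\infty$. This is the factor in grid capacity that efficient algorithms need in order to be arbitrarily accurate.

▶ **Corollary 16.** *Assume P ≠ NP, and let $f$ be a piecewise polynomial profile with $f'_-(1)<0$. Then*

(i) *$\sigma(f)=1$ if $f$ is concave,*

(ii) *$1<\sigma(f)<\infty$ if $f$ is not concave and has no ledge,*

(iii) *$\sigma(f)=\infty$ if $f$ has a ledge.*

*A piecewise linear profile, with any slope at $1$, has $\sigma(f)=1$ if it is concave and $\sigma(f)=\infty$ otherwise.*

**Proof.** Theorem 7 gives (i) and the lower bound in (ii), and Theorem 15 gives (iii). These arguments hold for all profiles. A non-concave piecewise linear profile has a corner, which proves the last statement.

For the upper bound in (ii), Theorem 11 shows that it suffices to find a $\kappa$ for which $e^{\kappa y}f'(y)$ is non-increasing. As there is no corner, $f'$ jumps only downwards. Constant pieces need no argument.

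On a non-constant piece, $f'$ can vanish only at the left endpoint, because there is no landing and $f'_-(1)<0$. Just to the right of such a zero we have $f''\le0$, since $f'$ is a non-positive polynomial there. On the rest of the piece, $f'$ is bounded away from zero. Hence $f''+\kappa f'\le0$ on all pieces for large $\kappa$. ◀

A non-concave profile rewards keeping some batteries low and others high, and deciding which ones is a coloring problem. Under a hard grid limit, this makes the concave fit of [8] optimal in the worst case. With spare capacity, Lemma 10 lets a vehicle avoid the decision altogether. It remains open whether the logarithm in Corollary 12 is the right order of growth for profiles with a ledge.
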